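# A Sequential Square-Root Law for Replacing Advisors in Frozen Test-Time Committees

Claude

*Autonomous unpublished manuscript*

## Abstract

A value-loss certificate for a test-time committee is issued for one frozen set of advisors. We ask how much of it survives when $k$ of the $N$ independently trained advisors are retrained. A single vote changes with probability $O(\sqrt{k/N})$, which suggests a bound of order $nH\sqrt{k/N}$ for $n$ agents and horizon $H$. That bound is false. After $O(\log N)$ steps, retraining one advisor can turn a certified loss of zero into the loss of all remaining reward, with constant probability, even when every advisor is optimal.

Our main result gives the correct multiplier for every information structure: it is the number $\Gamma$ of *chains* in the partial order that records which decisions can influence which. With binary actions, the worst-case probability that the trajectory changes is $\Theta(\min\{1,\Gamma\sqrt{k/N}\})$, with absolute constants, and a matching formula holds for the value-loss. When advisors see the state, $\Gamma=(n+1)^H-1$. When they also see the executed action prefix, $\Gamma=2^{nH}-1$. We prove corresponding tight bounds for adversarial edits and for enlarging the committee. The underlying inequality also extends Peres's square-root noise-sensitivity bound to threshold circuits of every depth, and determines their largest correlation with parity up to an absolute constant.

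## 1 Introduction

A test-time committee controls a cooperative Markov game by letting several trained policies vote on each agent's action. The paper *Information-Tight Value-Loss Guarantees for Test-Time Committees in Cooperative MARL*, cited below as [ITVL], bounds the loss $L$ of such a controller against a reference policy by certificates $L\le C_2\le C_1$. These are computed under the occupancy of one frozen committee. Its Corollary 4 compares committee sizes at a fixed occupancy, and notes that changing the committee also changes the occupancy. The size of that second effect is not studied there.

**Problem.** A committee has been certified, and a few of its advisors are then retrained, replaced or added. By how much can its value-loss move?

**Why the horizon matters.** If votes were drawn afresh at every decision, each would be close with probability $O(1/\sqrt N)$. Frozen advisors behave differently. The current state records earlier outcomes, so it carries information about this particular committee. The game can use that information to reach questions on which the committee is evenly divided.

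**Why the team matters.** One joint binary action has $2^n$ outcomes, so one might expect the probability of a close vote to grow by a factor $2^n$ per step. The true factor is $n+1$. Decisions that cannot influence one another add their effects, and only decisions in sequence multiply.

**Information controls stability.** Write $v'\prec v$ if the action at decision $v'$ can affect what the advisors see at decision $v$. A *chain* is a nonempty set of decisions totally ordered by $\prec$. Let $\Gamma$ count the chains, and let $\Gamma_t$ count those that end by time $t$. For binary actions, the worst case over games and advisor distributions satisfies

$$
\mathbb P(\text{trajectory changes})\asymp\min\Big\{1,\Gamma\sqrt{k/N}\Big\},\qquad
\mathbb E|\text{change in }L|\asymp\Delta_r\sum_{t=0}^{H-1}\min\Big\{1,\Gamma_t\sqrt{k/N}\Big\},
$$

where rewards lie in $[0,\Delta_r]$. Table 1 evaluates $\Gamma$ in four cases.

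| What can affect an agent's observation | Chain count $\Gamma$ |
|---|---|
| Its own earlier actions | $n(2^H-1)$ |
| Actions spreading one hop per step on a ring, $n\ge 2H$ | $\Theta\big(n\,((5+\sqrt{17})/2)^H\big)$ |
| All earlier joint actions (the state) | $(n+1)^H-1$ |
| The state and the executed prefix (the *unit* of [ITVL]) | $2^{nH}-1$ |

Table 1: Chain counts for binary actions, computed in Appendix A.5.

**Contributions.** First, we show that a zero certificate can fail completely after one retraining (Proposition 1). Second, we prove a sensitivity inequality for adaptive linear decisions over any partial order (Theorem 1), and use it to establish the characterization above (Theorem 2). Third, we show that a surcharge computed from logged vote margins covers all small edits of the committee, and that its worst-case size is optimal (Theorem 3). Section 8 gives a remedy based on rotating panels and the consequence for threshold circuits.

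## 2 Related Work

Table 2 places the result among bounds of the same kind. There $\varepsilon$ is the fraction of inputs perturbed.

| Object | Bound on the probability of change | Source |
|---|---|---|
| One weighted majority | $O(\sqrt\varepsilon)$ | Peres (2004) |
| Any function of $n$ fixed halfspaces | $O(n\sqrt\varepsilon)$ | Klivans et al. (2004) |
| Depth-$d$ threshold circuit with $s$ gates | $O\big((s^{d-1}\sqrt\varepsilon)^{1/d}\big)$ | Chen et al. (2018) |
| **Halfspaces chosen adaptively along any partial order** | $O(\Gamma\sqrt\varepsilon)$ | **This work** |
| **Depth-$d$ threshold circuit with $s$ gates** | $O\big((1+\tfrac{s}{d-1})^{d-1}\sqrt\varepsilon\big)$ | **This work** |

Table 2: Square-root laws and their extensions.

**Pivotal voters and noise sensitivity.** The square-root law for one vote goes back to Penrose (1946). Peres (2004) proved it for arbitrary weights, and Blais et al. (2010) extended it to product spaces. Our reduction from committees to the Boolean cube follows their block and two-copy arguments. A union bound over all votes that a state-based committee might face gives a multiplier of order $n2^{n(H-1)}$, compared with our $(n+1)^H$. Kane (2014) bounded the sensitivity of an intersection of halfspaces using summation by parts and sub-Gaussian estimates. We use the same two tools. The recent square-root bound for polynomial threshold functions (OpenAI, 2026) is governed by degree, which our setting does not restrict.

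**Threshold circuits.** Impagliazzo et al. (1997) proved size–depth tradeoffs for parity. Chen et al. (2018) gave the closest result we know: a depth-$d$ circuit with $s$ gates has noise sensitivity $O(s\sqrt p+\sqrt q)$ at noise rate $p^{d-1}q$. Optimizing gives the entry in Table 2. Our bound removes its $d$-th root. Our lower bounds adapt the classical extraction of successive digits by threshold gates (Siu et al., 1991) to arbitrary partial orders.

**Ensemble stability and certification.** Soloff et al. (2024) prove stability of bagged averages, and Shu (2026) studies pivotal votes in judge panels. Neither concerns a trajectory steered by the votes. Margin certificates against poisoning are known for classification (Levine & Feizi, 2021) and offline RL (Wu et al., 2022). Part (a) of Theorem 3 is that idea. Parts (b) and (c) determine how small the margins along a trajectory can be.

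**Adaptive data analysis.** Reusing a sample for adaptively chosen questions can bias the answers (Dwork et al., 2015; Blanc, 2023). That literature controls the distance between sample and population frequencies. We control the distance between a sample frequency and the voting threshold, which can collapse while all frequencies remain accurate.

## 3 Problem Setup

We compare two committees by running them in the same game with the same environmental noise. Each advisor is a whole policy drawn from a training procedure, so its recommendations in different states may be arbitrarily dependent.

**Definition 1** (Game and slots). The game has $n$ agents, horizon $H$, finitely many states, action sets with $2\le|\mathcal A_i|\le A$, and shared rewards $r_t(s,a)\in[0,\Delta_r]$. It is realized with a noise variable $\xi$, so that $s_t$ is a function of $\xi$ and the earlier joint actions.

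A *slot* is a pair $v=(t,i)$, and $b_v=|\mathcal A_i|-1$. Slots are executed in lexicographic order. Let $\mathcal D$ be the set of slots and $\mathcal D_t$ those with time at most $t$. At slot $v$ the advisors see an observation $o_v$, which is a function of the unit $(t,s_t,i,a_{<i})$.

**Definition 2** (Information order). An information order is a strict partial order $\prec$ on $\mathcal D$ that is contained in the execution order and satisfies $(t,i)\prec(t+1,i)$. An instance *respects* $\prec$ if each $o_v$ is a function of $\xi$ and $(a_{v'})_{v'\prec v}$.

**Definition 3** (Frozen committee). An advisor is a random table of real scores $X_j(v,o,a)$. The advisors in $X=(X_1,\dots,X_N)$ are independent of each other and of $\xi$. The controller $\pi_X$ executes the action maximizing $\sum_jX_j(v,o_v,a)$, with ties broken by a fixed priority. Its loss against a fixed reference is

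$$L(X)=J(\pi^{\rm ref})-J(\pi_X),$$

where $J$ is the total reward averaged over $\xi$. In a *majority committee*, actions are binary, $N$ is odd, and each advisor scores one action $1$ and the other $0$.

This covers weighted voting and the averaging of action values. It also covers the gate that executes the reference action when a majority proposes it and otherwise falls back to the plurality action, since that gate always executes a plurality winner.

**Definition 4** (Retraining). The *$k$-retraining* $X'$ of $X$ replaces a uniformly random set of $k$ advisors by independent copies. The committees *diverge* on a set of slots if, under the same $\xi$, they execute different actions at some slot in that set.

**Definition 5** (Chain count). Give a chain $\sigma$ the weight $b(\sigma)=\prod_{v\in\sigma}b_v$. Let $\Gamma$ be the total weight of the chains in $\mathcal D$, and $\Gamma_t$ that of the chains in $\mathcal D_t$. Set

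$$\Psi(x)=\Delta_r\sum_{t=0}^{H-1}\min\{1,x\Gamma_t\}.$$

We use freely that $\Psi(cx)\ge c\Psi(x)$ for $0\le c\le1$.

## 4 Failure of Certificate Transfer

The certificate $C_1$ of [ITVL] is an occupancy-weighted sum of $g(u)W(u)$ over units $u$. Here $g(u)$ is the probability that endorsement fails at $u$, and $W(u)$ is the largest drop in the reference's value caused by changing that coordinate. It satisfies $0\le C_2\le C_1$.

**Proposition 1** (One retraining can void a zero certificate). *Let $n\ge3$, let $N$ be odd, and let $H>h=\lceil2\log_{n+1}N\rceil$. There are a deterministic game and a majority committee of i.i.d. advisors, each optimal from every state, whose $1$-retraining satisfies*

$$\mathbb P\big(C_1(X)=C_2(X)=0\ \text{ and }\ L(X')=(H-h)\Delta_r\big)\ge\tfrac18-o(1)\qquad(N\to\infty).$$

*Proof.* During the first $h$ steps, the state is an interval, initially $[0,1]$, cut into $n+1$ equal parts numbered from $0$. The next state is part number $\sum_ia_i$, and every joint action earns $\Delta_r$. Afterwards the state stays fixed. The team then earns $\Delta_r$ if exactly one agent plays $1$, and nothing otherwise. The reference always has only agent 1 play $1$. Colour each final interval green or red.

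Advisor $j$ draws independent uniform variables $Z_j\in[0,1]$ and $I_j\in\{1,2,3\}$. In the first phase it tells agent $i$ to play $1$ when $Z_j$ exceeds the $i$-th cut. In the second phase it selects agent 1 in green intervals and agent $I_j$ in red ones. Every advisor earns the maximal reward from every state.

The committee ends in the interval containing the median $M$ of the $Z_j$. If that interval is green, then $W=0$ throughout the first phase and $g=0$ throughout the second, so $C_1=0$. With probability $1-o(1)$, no value of $I_j$ has a majority in $X'$. In that case $X'$ earns nothing in a red interval.

The new median exceeds $M+N^{-2}$ if the removed point is below $M$, and both the fresh point and the next order statistic exceed $M+N^{-2}$. A given uniform spacing is at most $N^{-2}$ with probability at most $1/N$, so this event has probability $1/4-o(1)$. The mirror event has the same probability. Final intervals have length at most $N^{-2}$, so the two committees end in different intervals with probability at least $1/2-o(1)$. Under a uniformly random colouring, the first is green and the second red with conditional probability $1/4$. Fix a colouring that does at least as well as this average. $\square$

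The certificate remains correct for the committee it was issued to. It is the transfer to $X'$ that fails.

## 5 Chain-Weighted Sensitivity Bound

All our upper bounds follow from one inequality on the Boolean cube. Let $\prec$ be any strict partial order on a finite set, with integer weights $1\le b_v\le A-1$ and total chain weight $\Gamma$.

An *affine scheme* assigns an answer $a_v(x)\in\{0,\dots,b_v\}$ to each element $v$ and input $x\in\{\pm1\}^m$, as follows. The earlier answers $y=(a_{v'}(x))_{v'\prec v}$ select $b_v+1$ affine functions of $x$, in an arbitrary way. Then $a_v(x)$ is the index of the largest, with ties broken by a fixed priority.

**Theorem 1** (Chain bound). *Let $x$ be uniform, and let $x'$ be $x$ with one uniformly random coordinate flipped. Every affine scheme satisfies*

$$\mathbb P\big(a_v(x)\ne a_v(x')\text{ for some }v\big)\le\Gamma\sqrt{\frac{2\ln(2A)}{m}}.$$

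*Proof.* Let $p_v$ be the probability that the answer changes at $v$ and at no predecessor of $v$. Considering a minimal changed element shows that the left side is at most $\sum_vp_v$. By transitivity, the same argument shows that some predecessor of $v$ changes with probability at most $\sum_{v'\prec v}p_{v'}$.

*Step 1: a recursion.* Fix $v$. Let $\beta_j(y,a)$ be the coefficient of $x_j$ in the affine function for answer $a$ after earlier answers $y$. Define the rank

$$\rho_j(y,a)=\#\{a':\beta_j(y,a')<\beta_j(y,a)\}\in\{0,\dots,b_v\},$$

and set $V_j(x)=\rho_j(y(x),a_v(x))-b_v/2$.

Consider an edge $x^-,x^+$ of the cube in direction $j$, with $x_j^\pm=\pm1$. There are three cases.

- If $y$ and $a_v$ are both unchanged, then $V_j(x^+)-V_j(x^-)=0$.
- If $y$ is unchanged and the answer moves from $a$ to $a'$, then the score of $a'$ minus that of $a$ is at most $0$ at $x^-$ and at least $0$ at $x^+$. The fixed priority rules out equality at both. Hence $\beta_j(y,a')>\beta_j(y,a)$, and $V_j(x^+)-V_j(x^-)\ge1$.
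- If $y$ changes, then $V_j(x^+)-V_j(x^-)\ge-b_v$.

Since $\mathbb E[V_j(x^+)-V_j(x^-)]=2\,\mathbb E[x_jV_j(x)]$, averaging over $j$ gives

$$p_v-b_v\sum_{v'\prec v}p_{v'}\le\frac2m\,\mathbb E\langle V(x),x\rangle.$$

The vector $V(x)$ takes at most $K_v=\prod_{v'\preceq v}(b_{v'}+1)$ values, each of Euclidean norm at most $b_v\sqrt m/2$. For $K$ fixed vectors of norm at most $R$, the expected maximum of their inner products with $x$ is at most $R\sqrt{2\ln K}$ (Boucheron et al., 2013, Section 2.5). Therefore

$$p_v\le b_v\Big(e_v+\sum_{v'\prec v}p_{v'}\Big),\qquad e_v=\sqrt{\frac{2\ln K_v}{m}}.\tag{1}$$

*Step 2: summing over chains.* By induction along $\prec$, inequality (1) gives $p_v\le\sum_{\sigma:\max\sigma=v}b(\sigma)e_{\min\sigma}$. Cauchy–Schwarz then yields

$$\sum_vp_v\le\Big(\Gamma\cdot\frac2m\sum_\sigma b(\sigma)\ln K_{\min\sigma}\Big)^{1/2}.$$

Since $b+1\le2^b$ for integers $b\ge1$, we have $\ln K_v\le\ln A+(\ln2)\sum_{v'\prec v}b_{v'}$. The sum

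$$\sum_\sigma b(\sigma)\sum_{v'\prec\min\sigma}b_{v'}$$

is exactly the total weight of the chains with at least two elements, so it is at most $\Gamma$. Hence $\sum_\sigma b(\sigma)\ln K_{\min\sigma}\le\Gamma\ln(2A)$, and the claim follows. $\square$

*Remark 1.* The coefficient of the predecessors in (1) is exactly $b_v$. Any constant lost there would be raised to the power $H$. The exponentially many possible histories enter only through the additive term $e_v$, and Step 2 shows that they cost a constant factor in total.

## 6 Information-Order Characterization

**Theorem 2** (Sequential square-root law). *Fix $n$, $H$, the action sets, an information order $\prec$, and $1\le k\le N$. Let $X'$ be the $k$-retraining of $X$.*

(a) **Upper bound.** *For every instance respecting $\prec$ and every committee,*

$$\mathbb P(\text{diverge on }\mathcal D)\le2\sqrt{\ln(2A)}\;\Gamma\sqrt{k/N},\qquad \mathbb E|L(X')-L(X)|\le2\sqrt{\ln(2A)}\;\Psi\big(\sqrt{k/N}\big).$$

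(b) **Matching lower bound.** *For an absolute constant $c>0$, some deterministic instance respecting $\prec$, with i.i.d. advisors, has*

$$\mathbb P(\text{diverge on }\mathcal D)\ge c\min\big\{1,\Gamma\sqrt{k/N}\big\},\qquad \mathbb E|L(X')-L(X)|\ge c\,\Psi\big(\sqrt{k/N}\big).$$

(c) **Plain voting suffices.** *For binary actions and odd $N$, the witness in (b) can be a majority committee.*

*Proof.* For (a), let $m=\lfloor N/k\rfloor\ge N/(2k)$. Draw an independent copy $\widetilde X$ of $X$, and $m$ uniformly random disjoint blocks of $k$ indices. For $x\in\{\pm1\}^m$, let $X(x)$ use $\widetilde X$ on the blocks with $x_l=-1$ and $X$ elsewhere. With $x,x'$ as in Theorem 1, the pair $(X(x),X(x'))$ has the law of $(X,X')$.

Condition on $X$, $\widetilde X$, the blocks and $\xi$. The actions preceding $v$ in $\prec$ now determine $o_v$. Given $o_v$, each total score is affine in $x$. The executed actions therefore form an affine scheme, and so do those in $\mathcal D_t$. Theorem 1 gives

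$$\mathbb P(\text{diverge on }\mathcal D_t)\le\Gamma_t\sqrt{\frac{2\ln(2A)}{\lfloor N/k\rfloor}}.\tag{2}$$

The rewards at time $t$ agree unless the committees diverge on $\mathcal D_t$, and they never differ by more than $\Delta_r$. Summing over $t$ proves (a).

For (b) and (c), the game makes the committee locate its own mean or median among a set of thresholds. Lemma 1 below shows that it can use one threshold per chain. The statistic ranges over a window of width about $N^{-1/2}$, and retraining moves it by about $\sqrt k/N$. The details are in Appendices A.1 and A.2. $\square$

**Lemma 1** (Search along a partial order). *Let $\theta_1<\dots<\theta_\Gamma$ be real numbers. There is a procedure in which each slot $v$ selects $b_v$ of them, using only the answers of its predecessors, and reports how many lie below an unknown number $z$. Numbers in different components of $\mathbb R\setminus\{\theta_1,\dots,\theta_\Gamma\}$ produce different answer vectors.*

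*Proof.* We first construct disjoint sets $\Theta_v$ of thresholds at positions of our choosing, processing slots in execution order. We maintain the following invariant: for every downward-closed set $D$ of processed slots, the answers on $D$ determine, and are determined by, the component of $\mathbb R\setminus\bigcup_{v\in D}\Theta_v$ containing $z$.

The predecessors of $v$ cut the line into $1+\sum_{v'\prec v}|\Theta_{v'}|$ intervals. Form $\Theta_v$ by placing $b_v$ unused points in each. By the invariant, slot $v$ knows which interval contains $z$, and it selects the points in that interval.

The answers on $D$ are constant on each component. If a threshold of $D$ separates $z$ from $z'$, take a minimal $v\in D$ for which $\Theta_v$ separates them. Slot $v$ selects the same points for both numbers and gives different answers. This preserves the invariant.

The sizes satisfy $|\Theta_v|=b_v(1+\sum_{v'\prec v}|\Theta_{v'}|)$, so $|\Theta_v|$ is the weight of the chains ending at $v$. There are thus $\Gamma$ points in total. An increasing bijection of $\mathbb R$ carries them to $\theta_1,\dots,\theta_\Gamma$. $\square$

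**Corollary 1** (Transfer of certificates). *If $C(X)\ge L(X)$ is any valid certificate, then*

$$\mathbb E\big[L(X')-C(X)\big]_+\le\sqrt{\ln(2A)}\;\Psi\big(\sqrt{k/N}\big).$$

*For binary actions and $\delta<c$, a divergence probability of at most $\delta$ in every instance requires, and is achieved by, $N=\Theta(k\Gamma^2/\delta^2)$ advisors.*

*Proof.* The pair $(X,X')$ is exchangeable, so $\mathbb E[L(X')-L(X)]_+=\frac12\mathbb E|L(X')-L(X)|$. Both claims now follow from Theorem 2. $\square$

*Remark 2* (Fresh votes). Suppose actions are binary and each advisor's scores are independent across slots, as when votes are redrawn at each decision. The observation that $X$ reaches at $v$ is then independent of the scores at $v$. Applying the one-slot bound $nH$ times gives $O(nH\sqrt{k/N})$. This counts only the one-element chains. The longer chains are the cost of freezing the advisors.

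## 7 Operational Margin Certificate

An *edit of size $w$* replaces, adds or deletes at most $w$ advisors, and may be chosen with full knowledge of $X$. For a majority committee, let $T_v$ be the number of votes for $1$ minus the number for $0$ at slot $v$ of its trajectory. Let $\tau_w$ be the first time at which some $|T_v|\le2w$, or $H$ if there is none. Define

$$S_w(X)=\Delta_r\,\mathbb E_\xi[H-\tau_w].$$

This is the mean of a bounded statistic of the vote logs, so estimating it needs no value evaluation.

**Theorem 3** (Margin surcharge). *Consider majority committees of i.i.d. advisors in instances respecting $\prec$, and let $w\ge1$ be an integer.*

(a) **Validity.** *Every edit $X'$ of size $w$ has $|L(X')-L(X)|\le S_w(X)$. In particular, $L(X')\le C(X)+S_w(X)$ for any valid certificate $C$.*

(b) **Size.** *$\mathbb E\,S_w(X)\le40\,\Psi(w/\sqrt N)$.*

(c) **Sharpness.** *For an absolute $c>0$, some instance and edit of size $w$ have $\mathbb E|L(X')-L(X)|\ge c\,\Psi(w/\sqrt N)$. In some instance, adding two fresh advisors gives $\mathbb E|L(X')-L(X)|\ge c\,\Psi(1/\sqrt N)$.*

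*Proof.* An edit changes each vote total by at most $2w$. The trajectories therefore agree before $\tau_w$, which proves (a).

For (b), fix $t$ and an odd integer $\ell$ with $|\ell|\le N/2$. Attach to each $v\in\mathcal D_t$ two auxiliary elements that compare $T_v$ with $\ell-1$ and $\ell+1$. They have the same predecessors as $v$ and no successors. The enlarged order has $3\Gamma_t$ chains. By the proof of (2), a $1$-retraining changes some answer in it with probability at most $3\Gamma_t\sqrt{2\ln4/N}\le5\Gamma_t/\sqrt N$.

Now condition on $(X,\xi)$ such that $T_v=\ell$ for some $v\in\mathcal D_t$, and take the first such $v$. Each action has at least a quarter of the votes there. The fresh advisor is independent of the index it replaces, so it disagrees with the removed advisor at $(v,o_v)$ with probability at least $1/4$. When it does, either a predecessor of $v$ changes, or $T_v$ moves to $\ell\pm2$ and an auxiliary answer changes. Hence

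$$\mathbb P(T_v=\ell\text{ for some }v\in\mathcal D_t)\le20\,\Gamma_t/\sqrt N.$$

If $w\le N/4$, summing over the $2w$ odd values with $|\ell|\le2w$ gives $\mathbb P(\tau_w\le t)\le40w\Gamma_t/\sqrt N$. If $w>N/4$, this bound exceeds $1$. Part (b) follows from $\mathbb E[H-\tau_w]=\sum_{t<H}\mathbb P(\tau_w\le t)$.

Part (c) is proved in Appendix A.3. $\square$

The budget step $N\mapsto N+2$ of [ITVL, Corollary 4], applied at all units, is an edit of size $2$. Once the occupancy is allowed to respond, its worst-case expected absolute effect on the true loss is therefore $\Theta(\Psi(1/\sqrt N))$.

## 8 Rotating Panels and Threshold Circuits

Long chains arise when the same advisors vote for many steps. Limiting their term removes the exponential dependence on $H$.

**Corollary 2** (Rotation). *Let actions be binary and let advisors see the state. Split the committee into disjoint panels of size $N_0$, each voting on one block of at most $h$ consecutive steps. A $1$-retraining changes the trajectory with probability at most $1.67\,((n+1)^h-1)/\sqrt{N_0}$. With one panel per step, this is $1.67\,n\sqrt{H/N}$.*

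*Proof.* Condition on which panel is affected, on the other panels, and on $\xi$. The state at the start of the affected panel's term is then fixed. If the committees agree during that term, they agree throughout. Apply (2) to the term. $\square$

Theorem 1 also applies outside control. For $f:\{\pm1\}^m\to\{\pm1\}$, let $\mathrm{NS}_\varepsilon(f)$ be the probability that $f$ changes when each bit of a uniform input is flipped independently with probability $\varepsilon$.

**Corollary 3** (Threshold circuits). *Consider threshold circuits on $m$ bits with hidden layers of widths $s_1,\dots,s_{d-1}$ and one output gate. Weights are arbitrary reals, and each gate may read the inputs and all lower layers. Let $B=\prod_{l<d}(s_l+1)$. Every such circuit has*

$$\mathrm{NS}_\varepsilon(f)\le5B\sqrt\varepsilon\qquad(0<\varepsilon\le1/2).$$

*The maximum of $|\mathbb E[f(x)\prod_jx_j]|$ over these circuits is $\Theta(\min\{1,B/\sqrt m\})$, with absolute constants.*

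*Proof.* Ordered by layer, the gates form an affine scheme with $\Gamma=2B-1$. Appendix A.4 gives the reductions and the matching circuit. $\square$

## 9 Discussion, Limitations, and Deployment Scope

The characterization is a worst case. Its witnesses steer toward evenly divided votes, and we make no empirical claim that trained systems do so. The surcharge $S_w$ lets a deployer check this on the committee at hand.

The upper bounds need independence across advisors. Conditional independence given a common latent variable suffices, if replacements are drawn given the same variable. Successive checkpoints of one training run are not covered, except by the deterministic bound of Theorem 3(a).

Two quantitative gaps remain. The absolute constants are not optimal. For more than two actions, the bounds of Theorem 2 differ by a factor $O(\sqrt{\log A})$, and the lower bound uses averaged scores. Plurality voting over many actions may be more stable than that bound indicates.

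## References

- [ITVL] *Information-Tight Value-Loss Guarantees for Test-Time Committees in Cooperative MARL.* Manuscript.
- E. Blais, R. O'Donnell, K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 2010.
- G. Blanc. Subsampling suffices for adaptive data analysis. *STOC*, 2023.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
- R. Chen, R. Santhanam, S. Srinivasan. Average-case lower bounds and satisfiability algorithms for small threshold circuits. *Theory of Computing*, 2018.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
- R. Impagliazzo, R. Paturi, M. Saks. Size–depth tradeoffs for threshold circuits. *SIAM Journal on Computing*, 1997.
- D. Kane. The average sensitivity of an intersection of half spaces. *STOC*, 2014.
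- A. Klivans, R. O'Donnell, R. Servedio. Learning intersections and thresholds of halfspaces. *Journal of Computer and System Sciences*, 2004.
- A. Levine, S. Feizi. Deep partition aggregation: Provable defenses against general poisoning attacks. *ICLR*, 2021.
- OpenAI. Average sensitivity of polynomial threshold functions. Preprint, 2026.
- L. Penrose. The elementary statistics of majority voting. *Journal of the Royal Statistical Society*, 1946.
- Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.
- Y. Shu. Blind to the pivotal vote: Aggregate independence metrics miss where verification actually helps. arXiv:2608.06940, 2026.
- K.-Y. Siu, V. Roychowdhury, T. Kailath. Depth-size tradeoffs for neural computation. *IEEE Transactions on Computers*, 1991.
- J. Soloff, R. Barber, R. Willett. Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 2024.
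- F. Wu et al. COPA: Certifying robust policies for offline reinforcement learning against poisoning attacks. *ICLR*, 2022.

## A Proofs and Additional Details

### A.1 From a moving statistic to a moving loss

Give advisor $j$ a real number $Z_j$. Suppose a slot selects thresholds $\vartheta_1<\dots<\vartheta_{b_v}$. There are two ways to make the committee answer as in Lemma 1.

- **Mean.** Advisor $j$ gives action $a\in\{0,\dots,b_v\}$ the score $\sum_{l\le a}(Z_j-\vartheta_l)$. The committee outputs the number of selected thresholds below the mean of the $Z_j$.
- **Median.** For $b_v=1$ and odd committee size, advisor $j$ votes $1$ when $Z_j>\vartheta_1$. The majority reports whether the median exceeds $\vartheta_1$.

Let $Y$ and $Y'$ be the chosen statistic before and after the committee changes.

**Lemma 2** (Witness construction). *Let $I$ be an interval of length $\lambda$. Suppose that, with probability at least $p$, the segment between $Y$ and $Y'$ contains a subinterval of $I$ of length $\varepsilon$. Put $x=\varepsilon/\lambda$. Then some deterministic instance respecting $\prec$ has*

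$$\mathbb P(\text{diverge on }\mathcal D)\ge p\min\{1,x\Gamma\},\qquad\mathbb E|L(X')-L(X)|\ge\frac p6\,\Psi(x).$$

*Proof.* Let $t^*$ be the first $t$ with $x\Gamma_t\ge1$, or $H-1$ if there is none. Set $q=\min\{1,x\Gamma_{t^*}\}=\min\{1,x\Gamma\}$.

For $U$ uniform on $[0,1]$, place thresholds at $\inf I+(l-U)\lambda/\Gamma_{t^*}$, for $l=1,\dots,\Gamma_{t^*}$. Any subinterval of $I$ of length $\varepsilon$ contains one with probability $q$, and almost surely neither $Y$ nor $Y'$ equals a threshold. Some value of $U$ therefore separates $Y$ from $Y'$ with probability at least $pq$. Fix it.

Let the state be the action history, and let $o_v=(a_{v'})_{v'\prec v}$. Run Lemma 1 on $\mathcal D_{t^*}$. At later slots, and at observations the search cannot produce, all advisors choose a fixed action. The committees then diverge on $\mathcal D_{t^*}$ with probability at least $pq$.

Label each action history on $\mathcal D_{t^*}$ by an independent fair bit. Pay $\Delta_r$ times that bit at every time $t\ge t^*$, and nothing earlier. Averaging shows that some labelling has

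$$\mathbb E|L(X')-L(X)|\ge\tfrac12\,pq\,(H-t^*)\Delta_r.$$

Finally, $\Gamma_{t+1}\ge2\Gamma_t$, because a chain in $\mathcal D_t$ ending at a slot of agent $i$ extends by $(t+1,i)$. The terms of $\Psi(x)$ before $t^*$ thus sum to at most $2q\Delta_r$. The remaining terms sum to $(H-t^*)q\Delta_r$. Hence $\Psi(x)\le3(H-t^*)q\Delta_r$. $\square$

### A.2 Lower bounds for retraining

*Proof of Theorem 2(b).* Use the mean of standard Gaussian $Z_j$. The midpoint $(Y+Y')/2$ and the difference $Y'-Y$ are independent centered Gaussians. The first has variance at most $1/N$, and the second has variance $2k/N^2$.

With probability at least $0.68\cdot0.47>0.3$, the midpoint is within $N^{-1/2}$ of zero and $|Y'-Y|\ge\sqrt k/N$. Apply Lemma 2 with $I=[-\frac32N^{-1/2},\frac32N^{-1/2}]$ and $\varepsilon=\sqrt k/N$. This gives $x=\frac13\sqrt{k/N}$. $\square$

For the remaining proofs, let $N=2r+1$, take the $Z_j$ uniform on $[0,1]$, and write $M,M'$ for the two medians. The median $M$ is symmetric about $1/2$ and has variance $1/(4(N+2))$. Chebyshev's inequality gives $\mathbb P(\frac12-N^{-1/2}\le M\le\frac12)\ge\frac38$. It therefore suffices to prove

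$$\mathbb P(M'>\mu+\varepsilon\mid M=\mu)\ge p_0\qquad\text{for }\mu\le\tfrac12,\tag{3}$$

with $\varepsilon\le N^{-1/2}$. Lemma 2 then applies with $I=[\frac12-N^{-1/2},\frac12+N^{-1/2}]$, $p=3p_0/8$ and $x=\varepsilon\sqrt N/2$.

Given $M=\mu\le1/2$, the $r$ larger points are independent and uniform on $[\mu,1]$. The number $G_0$ of them in $(\mu,\mu+\varepsilon]$ thus has conditional mean at most $N\varepsilon$.

*Proof of Theorem 2(c).* Condition on $M=\mu\le1/2$ and set $\varepsilon=\sqrt k/(512N)$. Define three counts:

- $R$ is the number of removed points among the lowest $r+1$.
- $F$ is the number of fresh points at most $\mu$.
- $G$ is the number of points of the new committee in $(\mu,\mu+\varepsilon]$.

The new committee has $r+1-R+F+G$ points at most $\mu+\varepsilon$. So $M'>\mu+\varepsilon$ whenever $R-F>G$.

The number of removed points among the highest $r+1$ has the same law as $R$, and the two numbers sum to at least $k$. Hence $\mathbb P(R\ge k/2)\ge1/2$.

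The count $F$ is independent of $R$ and stochastically at most $\mathrm{Bin}(k,1/2)$. A sum $\Sigma$ of $k$ independent signs has $\mathbb E\Sigma^4\le3k^2$, so the Paley–Zygmund inequality gives $\mathbb P(\Sigma^2\ge k/4)\ge3/16$. By symmetry, $\mathbb P(F\le k/2-\sqrt k/4)\ge3/32$. Thus $R-F\ge\sqrt k/4$ with probability at least $3/64$.

Finally, $\mathbb EG\le2N\varepsilon$, so Markov's inequality gives $\mathbb P(G\ge\sqrt k/4)\le1/64$. Therefore (3) holds with $p_0=1/32$, and $x=\sqrt{k/N}/1024$. $\square$

### A.3 Lower bounds for edits

*Proof of Theorem 3(c).* We may assume $w\le\sqrt N$, since $\Psi(\lfloor\sqrt N\rfloor/\sqrt N)\ge H\Delta_r/2$ and $\Psi\le H\Delta_r$. Then $w\le r+1$. Replace the $w$ smallest points by the number $2$, and take $\varepsilon=w/(2N)$. We have $M'>\mu+\varepsilon$ whenever $G_0<w$. Markov's inequality gives (3) with $p_0=1/2$, and $x=w/(4\sqrt N)$.

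For two added advisors, take $\varepsilon=1/(4N)$. We have $M'>\mu+\varepsilon$ if $G_0=0$ and both fresh points exceed $\mu+\varepsilon$. This gives (3) with $p_0=\frac34\cdot\frac1{16}$, and $x=1/(8\sqrt N)$. $\square$

### A.4 Threshold circuits

*Proof of Corollary 3.* Let $q=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$. Assign each input bit independently to one of $q$ buckets, with probability $\varepsilon$ for each bucket, and otherwise to none. Starting from a uniform input, multiply the bits in each bucket by an independent sign. Flipping one random bucket sign flips each input bit independently with probability $\varepsilon$. Given the starting input and the buckets, the gates form an affine scheme in the $q$ signs. Theorem 1 gives

$$\mathrm{NS}_\varepsilon(f)\le2B\sqrt{4\varepsilon\ln4}\le5B\sqrt\varepsilon.$$

For every $j$, pairing inputs along direction $j$ bounds the correlation with parity by the probability that flipping bit $j$ changes $f$. Averaging over $j$ and applying Theorem 1 bounds it by $2B\sqrt{2\ln4/m}$.

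For the lower bound, let $z$ be the number of $+1$ inputs minus an integer $z_0$. Put $s_d=1$ and $P_l=\prod_{l'>l}(s_{l'}+1)$. Gate $i$ of layer $l$ fires when

$$z-\sum_{l'<l}P_{l'}\cdot\#\{\text{gates firing in layer }l'\}\ge iP_l.$$

For $0\le z<2B$, the layers extract the mixed-radix digits of $z$, so the output gate fires exactly when $z$ is odd. It never fires for $z<0$ and always fires for $z\ge2B$. Pairing inputs along the first coordinate shows that the absolute correlation with parity equals

$$\mathbb P\big(z_0\le\mathrm{Bin}(m-1,\tfrac12)\le z_0+2B-2\big).$$

For a centered window, this is $\Omega(\min\{1,B/\sqrt m\})$. $\square$

The last row of Table 2 follows from the inequality $B\le(1+s/(d-1))^{d-1}$ between geometric and arithmetic means.

### A.5 Chain counts in Table 1

If only an agent's own actions affect it, a chain is a nonempty subset of one agent's slots. If advisors see the state, a chain takes at most one slot from each time. If they see the unit, the order is total and every nonempty set of slots is a chain.

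On the ring, a slot has $2l+1$ predecessors at time lag $l$. The number $c_t$ of chains ending at a given slot of time $t$ therefore satisfies $c_t=1+\sum_{l=1}^t(2l+1)c_{t-l}$. Its generating function is $(1-z)/(1-5z+2z^2)$, which gives the growth rate $(5+\sqrt{17})/2$.
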